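# Deterministic Scans Keep Pace with Random Scan, up to Logarithms, for Attractive Pairwise Targets from Warm Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Gibbs sampler scans for attractive (MTP$_2$) pairwise Markov random fields with $d$ coordinates, each taking $q$ ordered values. The graph and the interaction strengths are arbitrary. Suppose that random scan has relaxation time at most $\tau$ sweeps, where $\tau\ge1$. We prove that every deterministic scan, started from a density at most $M$ relative to the target, is within $\eta$ of stationarity after $O(\tau\log^3(dq\tau M/\eta))$ sweeps. This establishes, up to logarithms, a form of the positive association heuristic of Roberts and Rosenthal. Examples show that attraction, some logarithmic factor, and some restriction on the start are all necessary.

**Keywords.** Gibbs sampler, deterministic scan, random scan, positive association, Ising model, warm start

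## 1. Introduction.

A Gibbs sampler can visit its $d$ coordinates in a prescribed order or at random. Prescribed orders are common in practice, while most convergence theory concerns random scan. It is therefore important to know for which targets a deterministic scan is safe.

Roberts and Sahu (1997) showed that deterministic scan has the better convergence rate for Gaussian targets with nonnegative partial correlations. Roberts and Rosenthal (2016) studied non-Gaussian examples. On their negatively dependent "pyramid", deterministic scan loses a factor of order $d^2$. On their positively dependent "staircase", every fixed order beats random scan. They proposed positive association as the explanation, and left a general theorem open. Levin and Peres (2017) pose a related comparison question for the Ising model.

For arbitrary targets, the pyramid's loss of order $d^2$ in the spectral gap is the worst possible (Gaitonde and Mossel, 2024; see also Chlebicka et al., 2025). In the other direction, random scan loses at most a factor of two in the operator norm gap (Kwon, 2026). When $d=2$, deterministic scan always wins (Qin and Jones, 2022).

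Better bounds are known under further assumptions. The comparisons of Anshu et al. (2016), and of Peres and Winkler (2013) for monotone systems, depend on the maximum degree of the interaction graph. That of Guo et al. (2018) for bipartite models loses a factor of order $d$. Deterministic scans have also been analysed directly under Dobrushin conditions, spectral independence, or tensorisation of entropy (Dyer et al., 2008; Blanca and Zhang, 2023; Blanca and Rafid, 2026). We know of no earlier comparison that covers all ferromagnetic Ising models without losing a power of the dimension or of the degree.

There is a real obstacle. The "two islands" model of He et al. (2016) is positively associated after a change of signs, yet some deterministic scans lose a factor of order $d$ on it. So the heuristic is false if read literally. However, that model also mixes exponentially slowly under random scan. We show that this is no accident. For attractive pairwise targets and warm starts, the loss is at most a power of the *logarithm* of the size of the problem and of the random-scan relaxation time.

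The proof rests on a property of attractive targets that holds however slowly they mix. A configuration in which coordinates influence one another very strongly is unstable, and hence improbable. We turn this into a polylogarithmic bound on the norm of a random influence matrix, which then controls one sweep of a suitably lazy scan.

Throughout, time is counted in *sweeps* of $d$ individual updates, for both scans. Section 2 states the results. Section 3 develops two tests of typicality, and Section 4 uses them to bound the influence matrix. Section 5 derives an energy estimate, and Section 6 completes the proofs. Section 7 gives three examples marking the limits of the theorem, and Section 8 is a discussion.

## 2. The Setting and the Main Result.

Let $d,q\ge2$ and $\mathcal X=\{1,\dots,q\}^d$, ordered coordinatewise. The words "increasing" and "decreasing" are meant weakly. The letters $c,C$ denote positive absolute constants which may change from line to line.

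We call $\pi$ an *attractive pairwise target* if
$$\pi(x)\ \propto\ \exp\Big(\sum_j\phi_j(x_j)+\sum_{j<k}\phi_{jk}(x_j,x_k)\Big),$$
where the potentials are real-valued and
$$s\mapsto\phi_{jk}(s,b)-\phi_{jk}(s,a)\quad\text{is increasing whenever } b>a. \tag{1}$$
We put $\phi_{kj}(a,s)=\phi_{jk}(s,a)$, which also satisfies (1). This class contains every ferromagnetic Ising model, with arbitrary external fields. It also contains every posterior on $\mathcal X$ formed from a convex pairwise difference prior and arbitrary single-site likelihoods.

Write $x^{j,s}$ for $x$ with coordinate $j$ set to $s$. Let $p_j(s\mid x)$ be the full conditional of coordinate $j$, and define
$$P_jh(x)=\sum_sp_j(s\mid x)h(x^{j,s}),$$
$$\mathcal E_j(h)=\|h-P_jh\|^2_{L^2(\pi)}=\tfrac12\sum_{x,s}\pi(x)p_j(s\mid x)\big(h(x^{j,s})-h(x)\big)^2,\qquad \mathcal E=\sum_j\mathcal E_j .$$
We describe the speed of random scan by numbers $\tau\ge1$ and $\beta\ge0$ such that
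$$\operatorname{Var}_\pi(h)\le\tau\,\mathcal E(h)+\beta\qquad\text{for all } h:\mathcal X\to[0,1]. \tag{2}$$
With $\beta=0$, this says that the random-scan relaxation time is at most $\tau$ sweeps.

A *deterministic scan* updates every coordinate once per sweep, in a prescribed order. The order may differ from one sweep to the next. Let $X_n$ be the state after $n$ sweeps.

**Theorem.** *Let $\pi$ be an attractive pairwise target satisfying (2), and let $0<\eta\le1/2$. Put*
$$B_n=\exp\Big(-\frac{c\,n}{\tau\log^2(dq\tau/\eta)}\Big)+\beta+\eta .$$
*For every deterministic scan with $X_0\sim\pi$, and all $f,g:\mathcal X\to[0,1]$,*
$$|\operatorname{Cov}(f(X_0),g(X_n))|\le(dq)^2B_n .$$
*If $f$ and $g$ are increasing, the factor $(dq)^2$ may be omitted.*

Let $\alpha_{\rm DS}(n)$ be the supremum of the left side over all such $f,g$. Let $\alpha_{\rm RS}(t)$ be the same quantity for $t$ sweeps of random scan.

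**Corollary.** *Consider any deterministic scan for an attractive pairwise target.*

*(a) If (2) holds with $\beta=0$ and $\mathcal L(X_0)\le M\pi$, then $\|\mathcal L(X_n)-\pi\|_{TV}\le\eta$ for all $n\ge C\tau\log^3(dq\tau M/\eta)$.*

*(b) If (2) holds with $\beta=0$, $X_0\sim\pi$ and $0\le f\le1$, then $N^{-1}\sum_{n=1}^Nf(X_n)$ has variance at most $C\tau N^{-1}\log^3(dq\tau N)$.*

*(c) For every integer $t\ge1$, we have $\alpha_{\rm DS}(n)\le(dq)^2\alpha_{\rm RS}(t)+\eta$ for all $n\ge Ct\log^3(dqt/\eta)$.*

Section 6.3 extends these results to hard order constraints, and extends (a) to Lipschitz potentials on $[0,1]^d$.

## 3. Two Tests of Typicality.

By (1), if $x\le z$ then $p_j(s\mid z)/p_j(s\mid x)$ is increasing in $s$. In particular, $p_j(\cdot\mid z)$ stochastically dominates $p_j(\cdot\mid x)$. So $P_j$ preserves increasing functions, and updates driven by a common uniform variable preserve the order of two states. We call this the *monotone coupling*. We also use Chebyshev's inequality that two increasing functions of one real random variable have nonnegative covariance.

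For $0\le\epsilon\le1/2$, let $K_j=(1-\epsilon)I+\epsilon P_j$. A *lazy sweep* is a path $Y^0,\dots,Y^d$ in which $Y^j$ is drawn from $K_j(Y^{j-1},\cdot)$. Equivalently, each site joins a random set $S$ independently with probability $\epsilon$, and the sites of $S$ are updated in increasing order. Unless we say otherwise, $Y^0\sim\pi$.

### 3.1. A product inequality.

Suppose $F_1,\dots,F_d$ are positive functions with $P_jF_j\le1$. Suppose also that each $F_j$ is increasing in $x_j$ and decreasing in the other coordinates. Define
$$G_j(x)=\mathbf E\Big[\prod_{i>j}F_i(Y^{i-1})\ \Big|\ Y^{j-1}=x\Big].$$
Under the monotone coupling, raising $x_j$ raises the whole later path. For $i>j$ it leaves $Y^{i-1}_i$ unchanged, since site $i$ has not yet been visited. Hence $G_j$ is decreasing in $x_j$.

Chebyshev's inequality now gives $P_j(F_jG_j)\le(P_jF_j)(P_jG_j)\le P_jG_j$. Since $Y^{j-1}\sim\pi$,
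$$\mathbf E\prod_{i\ge j}F_i(Y^{i-1})\le\mathbf E\prod_{i>j}F_i(Y^{i-1}).$$
The same argument applies if all the monotonicities are reversed. Iterating gives:

**Conclusion 1:** *In either case, $\mathbf E\prod_jF_j(Y^{j-1})\le1$. In particular, taking $\epsilon=0$, we have $\mathbf E_\pi\prod_jF_j\le1$.*

This yields concentration for pseudo-likelihood residuals. Such bounds were obtained by a different method, for suitably bounded interactions, by Chatterjee (2007).

### 3.2. Comparing two ordered states.

Put $w(y)=\min(1,y^2)$. Given a site $j$, a state $x$ and a function $\theta$ on $\{1,\dots,q\}$, write $p=p_j(\cdot\mid x)$ and
$$y(s)=\theta(s)-\log\mathbf E_pe^\theta,\qquad D_j(x,\theta)=w(y(x_j))+\mathbf E_p\,w(y).$$
Thus $D_j$ measures how much the conditional law changes when it is tilted by $e^\theta$. Since $w(y-y')\le2w(y)+2w(y')$,
$$\sum_sp(s)\,w\big(\theta(s)-\theta(x_j)\big)\le2D_j(x,\theta). \tag{3}$$

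For increasing $\theta$, define two tests
$$F_j^\pm(x)=\left[\frac{e^{\pm\theta(x_j)/2}}{\mathbf E_pe^{\pm\theta/2}}\cdot\frac12\Big(1+\frac{e^{\pm\theta(x_j)}}{\mathbf E_pe^{\pm\theta}}\Big)\right]^{1/2}.$$
Both factors in the bracket have conditional mean one, so $P_jF_j^\pm\le1$ by Cauchy–Schwarz. The function $F_j^+$ is increasing in $x_j$ and decreasing in the other coordinates, and $F_j^-$ has the opposite monotonicities. So Conclusion 1 applies to either family, with a different $\theta$ at each site.

Now suppose that
$$z_j=x_j\qquad\text{and}\qquad s\mapsto\frac{p_j(s\mid z)}{p_j(s\mid x)\,e^{\theta(s)}}\ \text{ is increasing}. \tag{4}$$
Then $p_j(\cdot\mid z)$ stochastically dominates the probability vector $pe^y$. So under $p_j(\cdot\mid z)$, the mean of $e^{-\theta/2}$ is at most $\mathbf E_pe^{\theta/2}/\mathbf E_pe^\theta$, and the mean of $e^{-\theta}$ is at most $1/\mathbf E_pe^\theta$. Substituting,
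$$F_j^+(x)F_j^-(z)\ge\frac{\cosh(y(x_j)/2)}{\mathbf E_pe^{y/2}}.$$
Finally, $\log\cosh(y/2)\ge w(y)/13$, and since $\mathbf E_pe^y=1$,
$$-\log\mathbf E_pe^{y/2}\ \ge\ 1-\mathbf E_pe^{y/2}\ =\ \tfrac12\mathbf E_p(1-e^{y/2})^2\ \ge\ \tfrac1{13}\mathbf E_p\,w(y).$$

**Conclusion 2:** *If $\theta$ is increasing and (4) holds, then $F_j^+(x)F_j^-(z)\ge\exp(D_j(x,\theta)/13)$.*

## 4. Influences Along a Stationary Sweep.

Fix $0<\delta\le1/(dq)$ and put $\Lambda=\log(1/\delta)$. No constant in this section depends on $\epsilon$.

### 4.1. Plausible moves have small effects.

A *move* $(k,a,b)$ changes coordinate $k$ from $a$ to $b$. It is *upward* if $b>a$. Its *imprint* on a site $j\ne k$ is the function $s\mapsto\phi_{jk}(s,b)-\phi_{jk}(s,a)$, and its imprint on $k$ is zero. The pairwise form of $\pi$ and (1) give the following criterion.

(∗) *Let $x\le z$ and $x_j=z_j$. Let $\theta$ be the sum of the imprints on $j$ of upward moves $(k,a,b)$ at distinct sites, each with $x_k=a$ and $z_k\ge b$. Then $\theta$ is increasing and (4) holds.*

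We consider two kinds of *list*, each consisting of $n\ge1$ upward moves at distinct sites.

A list of the *first kind* is *available* if each of its moves $(k,a,b)$ has $Y^0_k=a$ and $p_k(b\mid Y^0)\ge\delta$. Let $\theta_j$ be the total imprint on $j$ of its moves at sites $k>j$. Its *score* is the sum of $D_j(Y^{j-1},\theta_j)$ over the sites $j$ not named in the list.

In a list of the *second kind*, each move $(j,a,b)$ may carry one *helper* $(k,t)$, where $k\ne j$ is a site and $t$ is a value. The list is available if each move has $Y^0_j=a$ and satisfies the appropriate condition below:

- without a helper, $p_j([b,q]\mid Y^{j-1})\ge\delta$;
- with a helper, $p_k(t\mid Y^{j-1})\ge\delta$ and $p_j([b,q]\mid(Y^{j-1})^{k,t})\ge\delta$.

Let $\theta_k$ be the total imprint on $k$ of the $n$ moves. The score is the sum of $D_k(Y^0,\theta_k)$ over the sites $k\notin S$ which are named neither in a move nor in a helper.

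We bound the scores by a counting argument in the spirit of Peierls. To *force site $k$ up to $b$* at a state $z$, do nothing if $z_k\ge b$. Otherwise, redraw $z_k$ from $p_k(\cdot\mid z)$ conditioned on $[b,q]$, but abort if $p_k([b,q]\mid z)<\delta$. Forcing never lowers a coordinate. Its sub-probability kernel is at most $I+\delta^{-1}P_k$, so it multiplies an upper bound on the density relative to $\pi$ by at most $2/\delta$.

*First kind.* Fix a list. Obtain $Z^0$ from $Y^0$ by forcing $k$ up to $b$ for each move in turn. Then run lazy sweeps from $Y^0$ and $Z^0$ under the monotone coupling.

If the list is available, stochastic monotonicity shows that nothing aborts. Moreover, (∗) applies to $x=Y^{j-1}$, $z=Z^{j-1}$ at every unnamed site $j$. By Conclusion 2,
$$e^{\text{score}/13}\le\prod_jF_j^+(Y^{j-1})\ \prod_jF_j^-(Z^{j-1}),$$
with products over the unnamed sites. By Conclusion 1, the first product has mean at most one. The second, taken to be zero after an abort, has mean at most $(2/\delta)^n$.

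*Second kind.* Fix a list and condition on $S$. By reversibility, $Y^d,\dots,Y^0$ is a stationary path which updates the sites of $S$ in decreasing order. Start a second path at $Z^d=Y^d$ and run both backwards under the monotone coupling. For each move $(j,a,b)$, intervene just after $Z^{j-1}$ is produced: force $k$ up to $t$ if there is a helper $(k,t)$, and then force $j$ up to $b$.

The second path stays above the first, so nothing aborts if the list is available. No ordinary update of site $j$ follows its intervention, so $Z^0_j\ge b$. An unnamed site $k\notin S$ is never changed in either path. Thus (∗) applies to $x=Y^0$, $z=Z^0$ at every site in the score, and
$$e^{\text{score}/13}\le\prod_kF_k^+(Y^0)\ \prod_kF_k^-(Z^0).$$
Given $S$, the case $\epsilon=0$ of Conclusion 1 bounds the means of these products by $1$ and $(2/\delta)^{2n}\le\delta^{-3n}$.

In both cases, Markov's inequality shows that a fixed list is available with score above $260n\Lambda$ with probability at most $2\delta^{-3n}e^{-10n\Lambda}=2\delta^{7n}$. There are at most $(dq^2(dq+1))^n\le\delta^{-4n}$ lists of each kind. Reversing the order of $\{1,\dots,q\}$ at every site preserves (1), so the same holds for the analogous lists of downward moves. Since $8\sum_{n\ge1}\delta^{3n}\le\delta$, we obtain:

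**Conclusion 3:** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which every available list of $n$ moves, of either kind and either direction, has score at most $260n\Lambda$.*

### 4.2. The influence matrix.

Index rows by pairs $u=(j,s)$ and columns by pairs $v=(k,b)$, with random weights
$$\mu_u=p_j(s\mid Y^{j-1}),\qquad\nu_v=p_k(b\mid Y^0).$$
The weights at each site sum to one. For $j<k$ define
$$\kappa_{uv}=\left(1-\frac{p_j(s\mid(Y^{j-1})^{k,b})}{p_j(s\mid Y^{j-1})}\right)_+,$$
and put $\kappa_{uv}=0$ for $j\ge k$. Let $\chi_v$ be the indicator that $p_k(b\mid Y^i)\ge\delta$ for all $0\le i<k$. The *influence matrix* is
$$R_{uv}=\kappa_{uv}\,\chi_v\,\mathbf 1\{\mu_u\ge\delta\}\,\mathbf 1\{k\notin S\}.$$

We claim that on $\mathcal G$, for some $H=C\Lambda\ge1$,
$$\sum_u\mu_u\Big[1-\prod_{v\in B}(1-\kappa_{uv})\Big]^2\le H|B|, \tag{5}$$
$$\sum_v\nu_v\Big[1-\prod_{u\in A}(1-R_{uv})\Big]^2\le H|A|. \tag{6}$$
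Here $B$ is any set of columns at distinct sites with weights $\nu_v\ge\delta$, and $A$ is any set of rows at distinct sites.

*Proof of (5).* Identify the column $(k,b)$ with the move $(k,Y^0_k,b)$. Columns with $b=Y^0_k$ are zero. The bracket is subadditive in $B$, so it suffices to treat upward and downward moves separately. By symmetry, suppose all are upward. Then $B$ is an available list of the first kind. Rows at its own sites contribute at most $|B|$.

Fix a row $u=(j,s)$ at another site, and put $p=p_j(\cdot\mid Y^{j-1})$. For $v\in B$ at a site $k>j$, let $\zeta_v$ be its imprint on $j$. Then
$$1-\kappa_{uv}=\min\Big(1,\ \frac1{\mathbf E_pe^{\zeta_v-\zeta_v(s)}}\Big)\ge\frac1{\mathbf E_pe^{(\zeta_v-\zeta_v(s))_+}}.$$
The functions $(\zeta_v-\zeta_v(s))_+$ are increasing, and their sum is $(\theta_j-\theta_j(s))_+$. Put $\ell=e^{\theta_j}/\mathbf E_pe^{\theta_j}$ and $V=\mathbf E_p(\ell-1)_+=\mathbf E_p(1-\ell)_+$. Chebyshev's inequality gives
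$$\prod_{v\in B}(1-\kappa_{uv})\ge\frac{\ell(s)}{\mathbf E_p\max(\ell,\ell(s))}\ge\frac{\ell(s)}{\max(1,\ell(s))+V}\ge1-(1-\ell(s))_+-V .$$
So the rows at site $j$ contribute at most
$$4\,\mathbf E_p(1-\ell)_+^2\le4\,\mathbf E_p\,w(\log\ell)\le4D_j(Y^{j-1},\theta_j).$$
Summing over $j$ and using Conclusion 3 proves (5).

*Proof of (6).* Fix a site $j$ of $A$. Consider the state $Y^{j-1}$ together with all states $(Y^{j-1})^{k,t}$ for which $k\ne j$ and $p_k(t\mid Y^{j-1})\ge\delta$. Let $s_j^+$ be the largest $s$ such that $p_j([s,q]\mid z)\ge\delta$ for one of these states $z$. Define $s_j^-$ in the same way using lower tails.

Suppose $R_{uv}\ne0$, where $u=(j,s)$ and $v=(k,b)$. Then $s\in[s_j^-,s_j^+]$, and this interval has probability at least $1-2\delta$ under $p_j(\cdot\mid(Y^{j-1})^{k,b})$. So the ratio of that law to $p_j(\cdot\mid Y^{j-1})$ is at least $1-2\delta$ somewhere in the interval. This ratio is proportional to $e^\zeta$, where $\zeta$ is the imprint on $j$ of $(k,Y^0_k,b)$, a monotone function. Therefore
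$$R_{uv}\le2\delta+|\zeta(s_j^+)-\zeta(s_j^-)|\le2\delta+|\zeta(s_j^+\vee Y_j^0)-\zeta(Y_j^0)|+|\zeta(s_j^-\wedge Y_j^0)-\zeta(Y_j^0)|. \tag{7}$$

The moves $(j,Y^0_j,s_j^+)$ with $s_j^+>Y^0_j$, with helpers where needed, form an available upward list of the second kind (or an empty list). Let $\theta_k^+$ be its total imprint on $k$. Define $\theta_k^-$ likewise from the downward moves $(j,Y_j^0,s_j^-)$ with $s_j^-<Y_j^0$.

For a fixed column $v$, condition (1) shows that the differences $\zeta(s_j^+\vee Y_j^0)-\zeta(Y_j^0)$ have a common sign as $j\ne k$ varies. Their sum is $\theta_k^+(b)-\theta_k^+(Y_k^0)$. The same applies to the last term of (7). Thus
$$\min\Big(1,\sum_{u\in A}R_{uv}\Big)^2\le12\delta^2|A|^2+3\sum_\pm w\big(\theta_k^\pm(b)-\theta_k^\pm(Y_k^0)\big).$$
The left side bounds the squared bracket in (6), and vanishes if $k\in S$. Multiply by $\nu_v$ and sum over the columns with $k\notin S$. The first term contributes at most $12\delta^2d|A|^2\le12|A|$. Each list names at most $2|A|$ sites, which contribute $O(|A|)$. By (3) and Conclusion 3, the remaining sites contribute $O(|A|\Lambda)$. This proves (6).

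### 4.3. The operator norm.

We now pass from sets to arbitrary vectors. A step of this type appears in Bilu and Linial (2006). Work on $\mathcal G$, and discard the rows and columns of weight below $\delta$, on which $R$ vanishes.

Given numbers $\psi_v\in[0,1]$, put $r_u=\sum_vR_{uv}\nu_v\psi_v\le d$. Choose a random set $B$ by taking at most one column at each site, independently across sites, with $\mathbf P(v\in B)=\nu_v\psi_v$. Averaging over $B$,
$$\mathbf E_B\Big[1-\prod_{v\in B}(1-R_{uv})\Big]\ge1-e^{-r_u}\ge\tfrac12\min(1,r_u).$$
Since $R\le\kappa$, Jensen's inequality and (5) give
$$\sum_u\mu_u\min(1,r_u)^2\le4H\sum_v\nu_v\psi_v. \tag{8}$$

Now let $A$ and $B$ be arbitrary sets of rows and columns, and let $r$ correspond to $\psi=\mathbf 1_B$. Applying (8) to $\mathbf 1_B/y$ shows that $\mu\{r\ge y\}\le4H\nu(B)/y$ for $y\ge1$. Split $r=\min(1,r)+(r-1)_+$. Using Cauchy–Schwarz on the first part and integrating this tail bound for the second,
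$$\sum_{u\in A,\,v\in B}\mu_u\nu_vR_{uv}\le2\sqrt{H\mu(A)\nu(B)}+4H(\log d)\,\nu(B). \tag{9}$$
By (6), the same argument applies to the transpose. So the final factor $\nu(B)$ in (9) may be replaced by $\min(\mu(A),\nu(B))$.

For nonnegative vectors $\xi$ and $\psi$, apply this to $A=\{\xi>y\}$ and $B=\{\psi>z\}$, and integrate over $y,z>0$. The integral of $\min(\mu(A),\nu(B))$ is the inner product of the decreasing rearrangements of $\xi$ and $\psi$. It is therefore at most $\|\xi\|_{L^2(\mu)}\|\psi\|_{L^2(\nu)}$.

For the other term, normalise $\|\xi\|_{L^2(\mu)}=1$, so that $\xi\le\delta^{-1/2}$. The total weight is at most $d$, and $\int_0^\infty y\,\mu\{\xi>y\}\,dy=1/2$. Splitting at $y=d^{-1/2}$ and using Cauchy–Schwarz,
$$\int_0^\infty\mu\{\xi>y\}^{1/2}dy\le1+\sqrt{\log(d/\delta)}\le C\sqrt\Lambda .$$
The same holds for $\psi$. Since $\Lambda\sqrt H+H\log d\le C\Lambda^2$, we have shown:

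**Conclusion 4:** *On $\mathcal G$, all nonnegative vectors $\xi,\psi$ satisfy*
$$\sum_{u,v}\mu_u\nu_vR_{uv}\,\xi_u\psi_v\le C\Lambda^2\,\|\xi\|_{L^2(\mu)}\|\psi\|_{L^2(\nu)} .$$

## 5. An Energy Estimate for Lazy Sweeps.

From now on take $\epsilon=1/(30H\Lambda)$, which is of order $\Lambda^{-2}$.

### 5.1. A paired sweep.

Fix a site $k$. Draw $Y^0\sim\pi$ and $b\sim p_k(\cdot\mid Y^0)$, and run the first $k-1$ steps of the lazy sweep. Let $\mathbf P_k$ be the law of $(b,Y^0,\dots,Y^{k-1})$.

Define a second law $\widehat{\mathbf P}_k$ by changing the transition probabilities. At step $j$, the state $z$ now jumps to $z^{j,s}$, for $s\ne z_j$, with probability
$$\epsilon\min\{p_j(s\mid z),\ p_j(s\mid z^{k,b})\},$$
and otherwise stays put. The quantities $\mu_{(j,s)}$ and $\kappa_{(j,s),(k,b)}$ for $j<k$, and also $\chi_{(k,b)}$, are the same functions of the path as before.

The *swap* exchanges $b$ with the value of coordinate $k$, throughout the path. It preserves $\widehat{\mathbf P}_k$, because both $\pi(x)p_k(b\mid x)$ and the jump probabilities are symmetric under this exchange.

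Let $W_j=\prod_{i\le j}(1+\Delta_i)$ be the likelihood ratio of $\widehat{\mathbf P}_k$ to $\mathbf P_k$ up to step $j$. Write $v=(k,b)$ and $V_j=\sum_s\mu_{(j,s)}\kappa^2_{(j,s),v}$. On a jump to $s$ we have $\Delta_j=-\kappa_{(j,s),v}$. Otherwise $0\le\Delta_j\le2\epsilon\sum_s\mu_{(j,s)}\kappa_{(j,s),v}$. So $\Delta_j\le2\epsilon$, and under $\mathbf P_k$ it has conditional mean zero and conditional second moment at most $3\epsilon V_j$.

Since $e^t\le1+t+t^2$ for $t\le1$, the process
$$\exp\Big(3\Lambda\sum_{i\le j}\Delta_i-27\Lambda^2\epsilon\sum_{i\le j}V_i\Big)$$
is a $\mathbf P_k$-supermartingale. If $\sum_iV_i\le H$ and some $W_j$ exceeds 2, this process reaches $\exp(3\Lambda\log2-0.9\Lambda)\ge1/\delta$. That has probability at most $\delta$. Also, (5) with $B=\{v\}$ gives $\sum_iV_i\le H$ on $\mathcal G\cap\{\nu_v\ge\delta\}$. Hence
$$\mathbf P_k\big(\nu_v\ge\delta,\ \max_jW_j>2\big)\le2\delta .$$

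When $W_j$ first exceeds 2 it is at most 4, so this event has $\widehat{\mathbf P}_k$-probability at most $8\delta$. Moreover, $\widehat{\mathbf P}_k(\nu_v<\delta)\le q\delta$. Thus, for any function $\Phi$ of $(b,Y^0,\dots,Y^{k-1})$ with values in $[0,1]$,
$$\widehat{\mathbf E}_k\Phi\le2\,\mathbf E_k\Phi+(q+8)\delta. \tag{10}$$

The swap takes $\{\chi_v=0\}$ to the event that $p_k(Y^i_k\mid Y^i)<\delta$ for some $i<k$. By stationarity, the latter has $\mathbf P_k$-probability at most $dq\delta$. So (10) gives $\widehat{\mathbf P}_k(\chi_v=0)\le Cdq\delta$. Applying (10) to $\chi_v\Phi$ now yields:

**Conclusion 5:** *If $0\le\Phi\le1$, then $\widehat{\mathbf E}_k\Phi\le2\,\mathbf E_k[\chi_{(k,b)}\Phi]+Cdq\delta$.*

### 5.2. The estimate.

Let $g:\mathcal X\to[0,1]$. Put $g_d=g$, $g_{j-1}=K_jg_j$ and $h=g_0$, and let $Q=\sum_j\mathcal E_j(g_j)$. Each $P_j$ is an orthogonal projection, so
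$$\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(h)=\epsilon(2-\epsilon)Q\ge\epsilon Q. \tag{11}$$
We shall bound $\mathcal E(h)$ in terms of $Q$. Define the following functions of the path:
$$\xi_{(j,s)}=\big|g_j((Y^{j-1})^{j,s})-g_j(Y^{j-1})\big|,\quad\psi_{(k,b)}=\big|h((Y^0)^{k,b})-h(Y^0)\big|,\quad\rho_k=|g_k-P_kg_k|(Y^{k-1}).$$
For the stationary lazy sweep,
$$\mathbf E\|\xi\|^2_{L^2(\mu)}=2Q,\qquad\mathbf E\|\psi\|^2_{L^2(\nu)}=2\mathcal E(h),\qquad\sum_k\mathbf E\rho_k^2=Q. \tag{12}$$

Let $j<k$ and $z'=z^{k,b}$, and put $m(s)=\min\{p_j(s\mid z),p_j(s\mid z')\}$. Writing $\nabla f(z)=f(z^{k,b})-f(z)$, we have the identity
$$\begin{aligned}\nabla g_{j-1}(z)={}&\nabla g_j(z)+\epsilon\sum_sm(s)\big[\nabla g_j(z^{j,s})-\nabla g_j(z)\big]\\&+\epsilon\sum_s\big(p_j(s\mid z')-m(s)\big)\big[g_j((z')^{j,s})-g_j(z')\big]\\&-\epsilon\sum_s\big(p_j(s\mid z)-m(s)\big)\big[g_j(z^{j,s})-g_j(z)\big].\end{aligned}$$
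The first line on the right is the mean of $\nabla g_j$ after one step of the paired sweep. Iterate the identity for $j=1,\dots,k-1$, and then use
$$|\nabla g_{k-1}(z)|=(1-\epsilon)|\nabla g_k(z)|\le|g_k-P_kg_k|(z)+|g_k-P_kg_k|(z').$$
The result, with $v=(k,b)$, is
$$\psi_v\le\widehat{\mathbf E}_k\big[\Gamma+\Gamma'\ \big|\ Y^0,b\big],\qquad\Gamma=\rho_k+\epsilon\sum_u\mu_u\kappa_{uv}\xi_u,$$
where $\Gamma'$ is $\Gamma$ evaluated after the swap.

Multiply by $\psi_v$ and take expectations. Both $\psi_v$ and $\widehat{\mathbf P}_k$ are invariant under the swap, and $\widehat{\mathbf E}_k\psi_v^2=2\mathcal E_k(h)$. So $\mathcal E_k(h)\le\widehat{\mathbf E}_k[\psi_v\Gamma]$. As $0\le\psi_v\Gamma\le d$, we may apply Conclusion 5 and sum over $k$ to get
$$\mathcal E(h)\le2\,\mathbf E\sum_{k,b}\nu_{(k,b)}\psi_{(k,b)}\rho_k+2\epsilon\,\mathbf E\sum_{u,v}\mu_u\nu_v\kappa_{uv}\chi_v\,\xi_u\psi_v+Cd^3q\delta. \tag{13}$$
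All expectations now refer to a single stationary lazy sweep.

By (12) and Cauchy–Schwarz, the first term of (13) is at most $C\sqrt{Q\,\mathcal E(h)}$.

In the second term, rows with $\mu_u<\delta$ contribute at most $d^2q\delta$. Each summand with $v=(k,b)$ is determined by $Y^0,\dots,Y^{k-1}$, and so is independent of the event $\{k\notin S\}$. We may therefore insert $\mathbf 1\{k\notin S\}$ at the cost of a factor $1/(1-\epsilon)\le2$. These two changes replace $\kappa_{uv}\chi_v$ by $R_{uv}$.

The resulting sum is at most $d^2$, so the complement of $\mathcal G$ contributes $O(d^2\delta)$. On $\mathcal G$ we use Conclusion 4, followed by Cauchy–Schwarz and (12). Since $\epsilon\Lambda^2\le C$,
$$\mathcal E(h)\le C\sqrt{Q\,\mathcal E(h)}+Cd^3q\delta .$$
Hence $\mathcal E(h)\le CQ+Cd^3q\delta$. The labelling of the sites was arbitrary, so (11) gives:

**Conclusion 6:** *Let $K$ be the product of $K_1,\dots,K_d$ in any order. For every $g:\mathcal X\to[0,1]$,*
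$$\mathcal E(Kg)\le C\Lambda^2\big[\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(Kg)\big]+Cd^3q\delta .$$

This has the form of the detectability lemma of Anshu et al. (2016). The squared degree in that lemma is replaced here by $\Lambda^2$, at the price of a small additive error.

## 6. Proof of the Main Result.

### 6.1. Proof of the Theorem.

Take $\delta=\eta/(C\tau d^3q)$ with $C$ large, so that $\Lambda=O(\log(dq\tau/\eta))$. Apply successive lazy sweeps, in any orders, to a function with values in $[0,1]$. Let $\sigma_i^2$ be its variance after $i$ sweeps. By (2) and Conclusion 6,
$$\sigma_{i+1}^2\le A(\sigma_i^2-\sigma_{i+1}^2)+\beta+\eta,\qquad A=C\tau\Lambda^2\ge1 .$$
By induction, $\sigma_i^2\le\frac14e^{-i/(2A)}+\beta+\eta$. This is the usual iteration of a weak Poincaré inequality (see Andrieu et al., 2022).

Let $T$ be the operator for $n$ sweeps of the given scan. Let $\widetilde T$ be the same product with each $P_j$ replaced by $K_j$. The adjoint of a lazy sweep is the lazy sweep in reverse order. So we can move $\lfloor n/2\rfloor$ sweeps onto $f$ and apply Cauchy–Schwarz, obtaining
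$$\operatorname{Cov}_\pi(f,\widetilde Tg)\le\tfrac14e^{-\lfloor n/2\rfloor/(2A)}+\beta+\eta\le B_n .$$

We remove the laziness by the censoring idea of Peres and Winkler (2013). If $f$ and $g$ are increasing, Chebyshev's inequality gives
$$\langle f,(K_j-P_j)g\rangle_\pi=(1-\epsilon)\langle f,(I-P_j)g\rangle_\pi\ge0 .$$
All the operators $P_i$ and $K_i$ are self-adjoint and preserve increasing functions. Replacing the factors of $\widetilde T$ one at a time therefore gives
$$0\le\operatorname{Cov}_\pi(f,Tg)\le\operatorname{Cov}_\pi(f,\widetilde Tg)\le B_n .$$
The first inequality is the FKG inequality: if $\pi(x\vee z)\pi(x\wedge z)\ge\pi(x)\pi(z)$ for all $x,z$, as follows from (1), then increasing functions have nonnegative covariance (Fortuin et al., 1971).

For general $f,g$ with values in $[0,1]$, we use a device of Newman (1980). Let $U(x)=\sum_jx_j$. The functions $U\pm f$ and $U\pm g$ are increasing, so $\operatorname{Cov}_\pi(U\pm f,T(U\pm g))\ge0$ for all four choices of sign. Adding these inequalities in pairs,
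$$|\operatorname{Cov}_\pi(f,Tg)|\le\operatorname{Cov}_\pi(U,TU)\le(dq)^2B_n .\qquad\blacksquare$$

### 6.2. Proof of the Corollary.

For (a), let $f$ be the initial density relative to $\pi$, divided by $M$. Then $\mathbf Eg(X_n)-\pi(g)=M\operatorname{Cov}_\pi(f,Tg)$. Apply the Theorem with $\eta/(2Md^2q^2)$ in place of $\eta$.

For (b), apply the Theorem with $\eta=1/(Nd^2q^2)$. The covariance at lag $n$ is at most $\min\{1,(dq)^2e^{-n/A}\}+1/N$, where $A=C\tau\log^2(dq\tau N)$. The sum of these bounds over $0\le n<N$ is $O(A\log(dq))$.

For (c), the random-scan operator $P=d^{-1}\sum_jP_j$ is self-adjoint with spectrum in $[0,1]$. So $I-P^{td}\le td(I-P)$ as quadratic forms. For $0\le h\le1$ this gives
$$\operatorname{Var}_\pi(h)=\langle h,(I-P^{td})h\rangle_\pi+\operatorname{Cov}_\pi(h,P^{td}h)\le t\,\mathcal E(h)+\alpha_{\rm RS}(t).$$
Apply the Theorem with $\tau=t$, $\beta=\alpha_{\rm RS}(t)$, and $\eta/(2d^2q^2)$ in place of $\eta$. $\blacksquare$

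### 6.3. Hard constraints and continuous coordinates.

Suppose $\pi$ is an attractive pairwise target conditioned on a consistent family of constraints $x_j-x_k\le a_{jk}$ and single-site restrictions. The staircase of Roberts and Rosenthal is of this form. Replace each difference constraint by the potential $-L(x_j-x_k-a_{jk})_+$, which satisfies (1), and penalise forbidden single-site values by $-L$.

As $L\to\infty$, the targets converge to $\pi$, and their full conditionals converge at every state in the support of $\pi$. So they satisfy (2) with $\beta+o(1)$ in place of $\beta$, and their covariances at each fixed lag converge. The Theorem therefore holds for $\pi$, and so does the Corollary.

Next let $\pi$ be a pairwise density on $[0,1]^d$ whose potentials satisfy (1) and are $L$-Lipschitz, where $L\ge1$. Suppose that (2) holds with $\beta=0$. Divide $[0,1]$ into $q$ equal cells and evaluate the potentials at cell midpoints. This changes the log density by at most $\omega=CLd^2/q$. If $\omega\le1$, it changes $\tau$ and $M$ by at most constant factors. It changes the law after $n$ sweeps by $O(nd\omega)$ in total variation.

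Under the new density, the cell labels evolve as the Gibbs sampler for an attractive pairwise target on $\{1,\dots,q\}^d$, which inherits (2). After one sweep, the positions within cells are uniform given the labels. Applying part (a), with $q$ a sufficiently large fixed power of $\lceil dL\tau M/\eta\rceil$, gives the second statement below.

**Conclusion 7:** *The Theorem and Corollary hold under the hard constraints above. For attractive $L$-Lipschitz pairwise potentials on $[0,1]^d$, part (a) holds for $n\ge C\tau\log^3(dL\tau M/\eta)$.*

## 7. Three Examples.

### 7.1. The pyramid.

Let $\pi$ be uniform on $\{x\in\{0,1\}^d:\sum_jx_j\le1\}$. This is the limit as $L\to\infty$ of the pairwise targets with repulsive potentials $-Lx_jx_k$. Random scan has $\tau=2$ (Kwon, 2026, Proposition 3.5), and every start has $M\le d+1$. Yet deterministic scan needs order $d^2$ sweeps (Roberts and Rosenthal, 2016; Gaitonde and Mossel, 2024). By the limiting argument of Section 6.3, we have:

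**Conclusion 8:** *The Theorem fails, by a power of $d$, for pairwise targets that need not satisfy (1).*

### 7.2. Two islands.

Following He et al. (2016), let $\pi$ be uniform on the independent sets of the complete bipartite graph with $m$ vertices on each side. After exchanging 0 and 1 on the second side, the constraints read $x_j\le x_k$. So Section 6.3 applies.

For $i=1,2$, let $\pi_i$ be uniform on the subsets of side $i$, with the other side empty. Let $\mathcal E^{(i)}$ be its Dirichlet form. With $a=2^m/(2^{m+1}-1)$, we have $\pi\le a(\pi_1+\pi_2)$ and $\mathcal E=a(\mathcal E^{(1)}+\mathcal E^{(2)})$. The Fourier–Walsh expansion gives $\operatorname{Var}_{\pi_i}(h)\le\mathcal E^{(i)}(h)$ and, by Cauchy–Schwarz,
$$\big(\pi_i(h)-h(\emptyset)\big)^2\le\mathcal E^{(i)}(h)\sum_{s=1}^m\frac1s\binom ms\le\frac{2^{m+2}}{m+1}\,\mathcal E^{(i)}(h).$$
Since $\operatorname{Var}_\pi(h)\le\mathbf E_\pi(h-h(\emptyset))^2$, inequality (2) holds with $\beta=0$ and $\tau=5\cdot2^m/m$.

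Now scan the second side and then the first. Let $f$ indicate that the first side is nonempty. Updating a side leaves it empty if the other side is occupied, and otherwise makes it nonempty with probability $1-2^{-m}$. Hence
$$\operatorname{Cov}(f(X_0),f(X_n))=\operatorname{Var}_\pi(f)\,(1-2^{-m})^{2n},\qquad\operatorname{Var}_\pi(f)\ge2/9 .$$
This is at least $1/9$ for all $n\le2^{m-2}=m\tau/20$. Adding independent coordinates changes neither bound, so we may also arrange that $\tau\le d$.

**Conclusion 9:** *To reduce the covariances of increasing $[0,1]$-valued functions below a small fixed level, $O(\tau\log^2(dq\tau))$ sweeps always suffice when $\beta=0$. Order $\tau\log\tau$ sweeps can be necessary, even when $\tau\le d$.*

### 7.3. A cascade from a cold start.

Arrange $d=m^2$ binary sites in $m$ layers of size $m$. Let $N_i$ be the number of ones in layer $i$, put $N_0=1$, and let
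$$\pi(x)\propto\exp\Big(\sum_{i=1}^mL^{m-i+1}N_i\big(N_{i-1}-\tfrac12\big)\Big).$$
This is a ferromagnetic Ising model. As $L\to\infty$, an update in layer $i$ produces a one exactly when $N_{i-1}\ge1$, and $\pi$ concentrates on the all-ones state.

Start the limiting chain from all zeros, which by monotonicity is the slowest start. Under random scan, each layer receives its first one a mean of $m$ updates after the previous layer does. So all layers are reached in a mean of one sweep, and are filled in $O(\log d)$ further sweeps. A deterministic scan which visits the layers in decreasing order advances only one layer per sweep. These bounds on mixing times persist for large finite $L$.

**Conclusion 10:** *For a ferromagnetic Ising model, random scan can mix from every start in $O(\log d)$ sweeps, while a deterministic scan needs $\sqrt d$ sweeps from its worst start.*

## 8. Discussion.

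For pairwise targets, these results say how much of the positive association heuristic is true. Attraction does not guarantee that deterministic scan is faster. It does guarantee that, from a warm start, no order is much slower. In particular, if $q$, $\tau$, $M$ and $1/\eta$ are polynomial in $d$, every order converges within $O(\tau\log^3d)$ sweeps. The pyramid shows that repulsion gives no such protection.

The same bounds hold for any target which becomes attractive after reordering the values of individual coordinates. By averaging, the Theorem also holds when the order of each sweep is drawn at random, independently of the states.

Three questions remain open. First, Conclusion 9 leaves a gap between one and two powers of the logarithm. Second, the additive error in Conclusion 6 confines us to bounded functions and warm starts, so we have not compared the spectral radii of the two scans. Third, Section 3 needs only monotone likelihood ratios, but Section 4 uses the fact that imprints add. We do not know whether the Theorem extends to MTP$_2$ targets with higher-order interactions.
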